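# Exact Moment Stabilizability and Optimal Co-design for Globally Lipschitz Networked Control Systems Under State-dependent Markovian Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a nonlinear plant can be stabilized over a state-dependent Markov channel (SD-MC), whose data rate is influenced by the transmission power and by a controlled environment. The plant may be any globally Lipschitz, disturbance-free system with a known bound on its initial state. Both ends of the link observe the channel and environment states and share a random seed, and the power and environment actions are chosen from the controller's information. For every $p>0$, we give a necessary and sufficient condition for exponential stabilization in $p$-th moment, uniformly in the initial bound, together with the optimal decay exponent. The network enters through spectral radii of finite matrices. The plant enters only through growth rates under randomized *open-loop* inputs, namely those of all its negative moments and of one positive moment. For plants that are exponentially stabilizable without a network and have linearizations at the origin and at infinity, the condition becomes an eigenvalue test and gives the exact limit on the transmission period. Finally, for a communicating network over which stabilization is possible, a linear program gives the least average power and environment cost that can be guaranteed uniformly over initial data.

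## I. Introduction

### A. Background and Motivation

On a factory floor, the quality of a wireless link depends on where vehicles stand and on how much power the radio spends. Both can be controlled. Hu and Tamba [1] captured this in the SD-MC model and posed two problems for a nonlinear networked control system (NCS): find the maximum allowable transmission interval (MATI) for stochastic stability, and minimize the average network cost subject to stability.

Their answers rest on a sufficient Lyapunov condition for a given quantizer and controller. In their experiments the resulting MATI is conservative by a factor of four to eight, and the co-design problem becomes a polynomial program. This leaves open which nonlinear plants a given network can stabilize at all, and at what price. The present paper answers these questions for globally Lipschitz plants, with the coder, the controller and the network policy all free to be designed.

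### B. Related Work

For linear plants, the data-rate theorem [2] was extended to independent and Markov rates in [3], [4]. These works allow unbounded disturbances. Their necessary and sufficient conditions agree for scalar plants but differ in general for vector plants, and their rate process is not controlled. Power allocation for linear plants over Gaussian fading channels is studied in [5].

For nonlinear plants over constant-rate channels, feedback entropy [6] and invariance entropy [7] characterize set invariance, and [6] also treats local stabilization. Stabilization entropies are bounded in [8], [9], and sufficient rates for global stabilization appear in [10]. Kawan [11] bounds the necessary rate by an open-loop escape rate, which is the closest precedent for the plant exponents used here. Kawan and Yüksel [12] give necessary conditions for stochastic plants, and Atay, Chandrasekaran and Kostina [13] bound the average rate needed for a given average cost. To our knowledge, no exact condition was available for global moment stabilization of general Lipschitz plants over a random-rate channel, even an uncontrolled erasure channel.

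Several tools are borrowed. The network exponent is a risk-sensitive value [14] and defines an effective capacity [15]. Negative moments of linear maps were related to singular values by Falconer [16]. The converse uses Hölder's inequality in the manner of Arıkan [17], and the codebooks come from the standard passage from fractional to integral covers [18]. Buffering future inputs is the idea of packetized predictive control [19], and choosing a code from the buffer level is familiar from video streaming [20].

### C. Contributions

Under the model of Section II, this paper proves the following.

- Theorem IV.1 gives the exact stabilizability condition and the optimal decay exponent for every globally Lipschitz plant, every finite SD-MC and every moment order. It assumes no smoothness, controllability, hyperbolicity or ergodicity.
- Theorem IV.4 and Corollary IV.5 give an eigenvalue test and the exact periodic MATI for nominally stabilizable plants with linearizations at zero and at infinity.
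- Theorem IV.6 solves the co-design problem for communicating networks by a linear program, with the cost taken in the worst case over initial data.

Sections II and III give the model and the problems. Section IV states the results, Section V presents examples, and Section VI concludes. The main proofs are in Section VII.

*Notations:* Logarithms are to base 2. The norm on $\mathbb R^n$ is Euclidean, and $\rho(\cdot)$ is the spectral radius. The letter $C$ denotes constants that may change from line to line.

## II. System Framework

### A. Nonlinear Plant

From one transmission instant to the next, the plant obeys
$$x_{k+1}=F(x_k,u_k),\qquad x_k\in\mathbb R^n,\quad u_k\in U. \tag{1}$$
Here $U$ is a Borel subset of a separable Banach space and $0\in U$. Thus $u_k$ may be a held value or a continuous input segment. We write $\varphi_k(x,u)$ for the state reached from $x$ after $k$ steps of the input sequence $u$.

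**Assumption II.1.** The map $F$ is Borel, and for some $L\ge2$,
$$|F(x,u)-F(y,u)|\le L|x-y|,\qquad |F(0,u)|\le L|u|.$$

This assumption is in force throughout. It holds for a periodically sampled system $\dot x=f(x,u)$ with $f$ globally Lipschitz and $f(0,0)=0$.

### B. Controlled External Environment and SD-MC Model

The *network state* $z_k$ consists of the environment state and the channel state. The *network action* $a_k$ consists of the environment action and the power level. Both range over finite sets. Given the past, $z_{k+1}$ has law $P(\cdot\mid z_k,a_k)$. In state $z$ the link carries $r(z)\in\mathbb Z_{\ge0}$ bits, and we set
$$S_k=r(z_0)+\dots+r(z_{k-1}).$$
The model of [1] is the case where $P$ is the product of an environment kernel and a channel kernel.

### C. Transmitter and Remote Controller

Both ends know an initial range $\delta\ge|x_0|$ and share a random seed $\omega$. At step $k$ both observe $z_k$. The transmitter knows $x_0,\dots,x_k$ and everything the controller knows, and it sends a word $w_k\in\{0,1\}^{r(z_k)}$. The controller then chooses $(u_k,a_k)$ as a function of $(\omega,z_0,\dots,z_k,w_0,\dots,w_k)$. A *design* is a choice of Borel rules for these operations.

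## III. Problem Formulation

**Definition III.1 (Stochastic Stability).** Let $p>0$. An exponent $\varepsilon>0$ is *$p$-achievable* if there is a constant $M$ such that, for every $\delta>0$, some design satisfies
$$\mathbb E(|x_k|+|u_k|)^p\le M2^{-\varepsilon k}\delta^p\qquad\text{for all }k\ge0,\ z_0,\ |x_0|\le\delta. \tag{2}$$
The NCS is *$p$-stabilizable* if some exponent is $p$-achievable.

**Remark III.2.** Inequality (2) makes $\sum_k|x_k|^p$ integrable, so $x_k\to0$ almost surely. For $p\ge1$ it also gives exponential convergence in expectation.

**Problem III.3 (Stability Problem).** Decide whether the NCS is $p$-stabilizable, and find the supremum of the $p$-achievable exponents.

**Problem III.4 (Co-design Problem).** Given a cost $c(z,a)$, find the infimum $J_p^\star$ of
$$J=\limsup_{k\to\infty}\ \sup_{\delta,\ |x_0|\le\delta,\ z_0}\ \frac1k\,\mathbb E\sum_{j<k}c(z_j,a_j) \tag{3}$$
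over all families of designs that satisfy (2) for some $M$ and $\varepsilon>0$.

Like (2), the guarantee (3) is uniform over initial data. It differs in this respect from the cost in [1], which fixes the initial data first.

## IV. Main Results

### A. Necessary and Sufficient Conditions for Stochastic Stability

We first describe the network. For a map $\pi$ from network states to actions and for $\theta\in[0,\infty]$, define
$$Q_\pi(\theta)=\big[2^{-\theta r(z)}P(z'\mid z,\pi(z))\big]_{z,z'},\qquad \Lambda(\theta)=-\log\min_\pi\rho(Q_\pi(\theta)). \tag{4}$$
At $\theta=\infty$, the factor $2^{-\theta r(z)}$ means the indicator of $r(z)=0$. The function $\Lambda:[0,\infty]\to[0,\infty]$ is continuous and nondecreasing, is finite for finite $\theta$, and vanishes at $0$. The value $\Lambda(\infty)$ is the best decay rate of the probability of a total outage. The *effective capacity* $\mathcal C(\theta)=\Lambda(\theta)/\theta$ is nonincreasing on $(0,\infty)$, by the monotonicity of the power means of $2^{-S_k}$.

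We next describe the plant, without reference to any channel. Call $u\in U^k$ *$\delta$-admissible* if $|u_j|\le2^{k^2}\delta$ for all $j<k$, and put
$$\eta_k(x,u)=\max\{2^{-k^2},\ |\varphi_k(x,u)|/\delta\}.$$
The cutoffs only remove superexponential effects. For $s>0$ define
$$N_k(s)=\inf_{\delta>0}\ \sup_\mu\ \inf_{|x|\le\delta}\ \mathbb E_{u\sim\mu}\,\eta_k(x,u)^{-s},\qquad H(s)=\liminf_{k\to\infty}\frac{-\log N_k(s)}{k}, \tag{5}$$
where $\mu$ ranges over probability laws on $\delta$-admissible inputs. The law $\mu$ is chosen before $x$, so no feedback is involved.

Let $G(p)$ be the infimum of the real numbers $g$ with the following property. There is a constant $M$ such that, for every $\delta>0$, some random open-loop input sequence satisfies
$$\mathbb E(|\varphi_k(x,u)|+|u_k|)^p\le M2^{gk}\delta^p\qquad\text{for all }k\ge0,\ |x|\le\delta. \tag{6}$$
Both exponents may equal $-\infty$. The zero input shows that
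$$H(s)\le s\log L,\qquad G(p)\le p\log L. \tag{7}$$

**Theorem IV.1.** *Under Assumption II.1, let $p>0$ and*
$$\Delta_p=\min\Big\{\inf_{0<\theta<\infty}\big[\Lambda(\theta)-\theta H(p/\theta)\big],\ \ \Lambda(\infty)-G(p)\Big\}. \tag{8}$$
*Every $p$-achievable exponent is at most $\Delta_p$, and every $\varepsilon\in(0,\Delta_p)$ is $p$-achievable. In particular, the NCS is $p$-stabilizable if and only if $\Delta_p>0$.*

*Proof:* See Sections VII-B and VII-C. ∎

**Remark IV.2.** The first term in (8) compares $H(s)$ with $\mathcal C(p/s)$ at every real order $s$. The second compares blind growth with the rarity of outages. The maximizing policy in (4) generally changes with $\theta$, so these tests refer to different network policies. The theorem says that a single design can pass them all. That design keeps a bounded buffer of future inputs and selects $\theta$ from the buffer level. As the buffer drains, it moves to codes that economize on bits and to more risk-averse power and environment policies.

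### B. An Eigenvalue Test and the Exact MATI

In general, $H$ and $G$ are defined asymptotically, as are the entropies of [6]–[9]. For the following class, the stabilizability test is explicit.

**Assumption IV.3.** $U=\mathbb R^{n_u}$, and:

1. $F(x,u)=A_0x+B_0u+o(|x|+|u|)$ as $|x|+|u|\to0$, and $F(x,u)=A_\infty x+B_\infty u+o(|x|+|u|)$ as $|x|+|u|\to\infty$.
2. There are $C_0$ and $\beta\in(0,1)$ such that every $x$ has an input sequence with $|\varphi_k(x,u)|+|u_k|\le C_0\beta^k|x|$ for all $k$.

Part 1 covers linear systems with bounded nonlinearities that are differentiable at the origin. Part 2 is exponential stabilizability without a network.

For a matrix $A$ with eigenvalues ordered by $|\lambda_1|\ge\dots\ge|\lambda_n|$, let $h_i=\max\{0,\log|\lambda_i|\}$, and let $h_i=0$ for $i>n$. Define
$$H_A(s)=h_1+\dots+h_{\lfloor s\rfloor}+(s-\lfloor s\rfloor)h_{\lfloor s\rfloor+1}.$$

**Theorem IV.4.** *Suppose that Assumptions II.1 and IV.3 hold and that $\mathcal C(p)>0$. The NCS is $p$-stabilizable if and only if*
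$$\overline H(s):=\max\{H_{A_0}(s),H_{A_\infty}(s)\}<\mathcal C(p/s)\qquad\text{for all real }s\in[1,n]. \tag{9}$$
*Moreover, $\max\{0,\sup_sH(s)\}=\overline H(n)$.*

*Proof:* See Section VII-D. ∎

Thus the dynamics at intermediate amplitudes, however unstable, do not affect the threshold.

**Corollary IV.5.** *Let $\dot x=f(x,u)$ be globally Lipschitz, with linearizations at zero and at infinity whose state matrices are $J_0$ and $J_\infty$. Sample it with period $T_s$ and a zero-order hold. Suppose that the network law per transmission does not depend on $T_s$ and that $\mathcal C(p)>0$. For any period at which part 2 of Assumption IV.3 holds, the NCS is $p$-stabilizable if and only if*
$$T_s<T_{\rm MATI}:=\min_{1\le s\le n}\frac{\mathcal C(p/s)}{\max\{H_{e^{J_0}}(s),H_{e^{J_\infty}}(s)\}}\in(0,\infty].$$

*Proof:* By Gronwall's inequality, part 1 of Assumption IV.3 holds with $A_0=e^{T_sJ_0}$ and $A_\infty=e^{T_sJ_\infty}$. Now use $H_{e^{T_sJ}}=T_sH_{e^J}$ in (9). ∎

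### C. Optimal Co-design of Control and Power Policies: A Linear Program

The network is *communicating* if every state can be reached from every other with positive probability under some policy.

**Theorem IV.6.** *Suppose that Assumption II.1 holds, the network is communicating, $r\not\equiv0$, and $\Delta_p>0$. Put $R^\star=\max\{0,\sup_{s>0}H(s)\}$. Then $J_p^\star$ is the value of*
$$
\begin{aligned}
\min_{X\ge0}\quad&\sum_{z,a}c(z,a)X(z,a)\\
\text{s.t.}\quad&\sum_aX(z',a)=\sum_{z,a}P(z'\mid z,a)X(z,a)\quad\text{for all }z',\\
&\sum_{z,a}X(z,a)=1,\qquad \sum_{z,a}r(z)X(z,a)\ge R^\star.
\end{aligned}\tag{10}
$$

*Proof:* See Section VII-E. ∎

**Remark IV.7.** Program (10) is the usual occupation-measure program [21] with one added constraint. It does not involve $p$. The moment order decides whether stabilization is possible, but it does not change the infimal cost. Under Assumption IV.3, $R^\star=\overline H(n)$.

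## V. Examples

### A. The Batch Reactor

The reactor in [1] has unstable eigenvalues close to $1.991$ and $0.064$. In the stability experiment there, the rates are independent and equal $0$ and $2$ with probabilities $0.2$ and $0.8$. Hence $\Lambda(\theta)=-\log(0.2+0.8\cdot4^{-\theta})$.

Take $p=2$. Only $s\in[1,2]$ matters. Since $\Lambda$ is concave and $\theta H_A(2/\theta)$ is affine on $[1,2]$, the endpoints decide:
$$T_{\rm MATI}\approx\min\{0.348,\ 0.446\}=0.348\ \text{s}.$$
This is the limit over all designs. The interval certified in [1], for its particular quantizer and gain, is $0.0104$ s.

### B. Non-integer Orders Are Needed

Take $F(x,u)=\operatorname{diag}(2\sqrt3,\sqrt3)\,x+u$ and $p=2$. One network action makes the next rate $2$. The other makes it $0$ with probability $1/8$ and $5$ otherwise. With $t=2^{2/s}$, condition (9) reads
$$3t\,\min\{t^{-2},\ (1+7t^{-5})/8\}<1\qquad\text{for all }t\in[2,4].$$
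The left side equals $3/4$ at $s=1$ and $117/128$ at $s=2$, but it exceeds $1$ at $t=2.8$. Both integer-dimensional tests pass, yet no design stabilizes the plant.

### C. The Outage Condition Is Needed

Identify the state and input spaces with $\mathbb C$. Fix $1<\lambda<e$, set $\arg0=0$, and let
$$F(|x|e^{i\psi},u)=\lambda|x|\,e^{-\cos\psi}\,e^{i(2\psi+\arg u)}.$$
Assumption II.1 holds. Under any fixed input, the angles are $\psi_j=2^j\psi+c_j$ for some constants $c_j$, and $|x_k|=|x_0|\lambda^k\exp(-\sum_{j<k}\cos\psi_j)$.

The function $e^{s\cos\psi}$ has nonnegative Fourier coefficients. Therefore the average of $|x_k|^{-s}$ over $\psi$ is largest when all $c_j=0$. One uniformly random rotation followed by zero inputs attains the same exponential rate from every initial state. Hence
$$H(s)=s\log\lambda-\lim_{k\to\infty}\frac1k\log\int_0^{2\pi}\exp\Big(s\sum_{j<k}\cos2^j\psi\Big)\frac{d\psi}{2\pi}.$$
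The limit is a normalized topological pressure of the doubling map [22]. Jensen's inequality and restriction to $\psi\le2^{-k}$ give, respectively,
$$H(s)\le s\log\lambda,\qquad H(s)\le1+s\log(\lambda/e).$$

For the positive moment, fix $0<t<\min\{1,p\}$ and use the Riesz product $\prod_{j<k,\ j\text{ even}}(1-t\cos\psi_j)$ as a density. Under it, $\cos\psi_j$ has mean $-t/2$ for even $j$ and mean $0$ for odd $j$. Jensen's inequality and $\ln(1+y)\le y$ then show that the uniform average of $\exp(-p\sum_{j<k}\cos\psi_j)$ is at least $\exp(kt(p-t)/4)$, for every input. Thus $G(p)>p\log\lambda$.

Now take an independent erasure channel with $p\log\lambda<\Lambda(\infty)<G(p)$. The second bound on $H$ makes $\Lambda(\theta)-\theta H(p/\theta)$ uniformly positive for small $\theta$. The first does so for the remaining $\theta$ once the packets are long enough. The first term of (8) is then positive while the second is negative.

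## VI. Conclusions

For a disturbance-free, globally Lipschitz plant, exponential moment stabilization over an SD-MC is decided by comparing open-loop moment exponents of the plant with risk-sensitive exponents of the network. The comparison gives the optimal decay rate. Under the additional hypotheses of Section IV, it also gives the exact periodic MATI and a linear program for the co-design cost. The construction relies on exact prediction and on an observed network state. Disturbances, model errors and hidden environments are not treated here.

## VII. Appendices

### A. Two Lemmas

Write $(Pv)(z,a)=\sum_{z'}P(z'\mid z,a)v(z')$.

**Lemma VII.1.**

*(a) For $0<\theta<\infty$ and $\Lambda'<\Lambda(\theta)$, a minimizer $\pi_\theta$ in (4) gives $\mathbb E\,2^{-\theta S_m}\le C2^{-\Lambda'm}$ for all $m$ and $z_0$.*

*(b) For $0<\theta\le\infty$ with $\Lambda(\theta)<\infty$, there is a vector $v\ge0$ with $\max v=1$ such that*
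$$2^{-\theta r(z)}(Pv)(z,a)\ge2^{-\Lambda(\theta)}v(z)\qquad\text{for all }z,a. \tag{11}$$

*Proof:* (a) The expectation is an entry of $Q_{\pi_\theta}(\theta)^m\mathbf 1$. Apply Gelfand's formula.

(b) Let $(\mathcal Tv)(z)=2^{-\theta r(z)}\min_a(Pv)(z,a)$. For $\tau>0$, Brouwer's theorem gives a probability vector $v>0$ with $\mathcal Tv+\tau\mathbf 1=\rho_\tau v$ for some $\rho_\tau>0$. If $\pi$ attains the minima at $v$, then $Q_\pi(\theta)v\le\rho_\tau v$. Hence $\rho_\tau\ge\rho(Q_\pi(\theta))\ge2^{-\Lambda(\theta)}$. Take a limit point as $\tau\to0$ and rescale. ∎

The next lemma turns a negative moment into a code that pays $s$ extra bits for each halving of the range.

**Lemma VII.2.** *Let $h>H(s)$. There are $k$ and $\Gamma$ such that, for every $\delta>0$, there is a prefix-free binary code with the following properties. Each codeword $w$ has length $1\le|w|\le\Gamma$. It is labeled by an input $u\in U^k$ with $|u_j|\le\Gamma\delta$ and by an integer $\ell$ with $|\ell|\le\Gamma$. Every $x$ with $|x|\le\delta$ has a codeword satisfying*
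$$|\varphi_k(x,u)|\le2^{-\ell}\delta,\qquad |w|\le kh+s\ell. \tag{12}$$

*Proof:* Fix $h'\in(H(s),h)$ and a large $k$ with $N_k(s)>2^{-kh'}$. None of the requirements on $k$ below depends on $\delta$. Given $\delta$, choose $\mu$ with $\mathbb E_\mu\eta_k(x,u)^{-s}>2^{-kh'}$ for all $|x|\le\delta$.

For admissible inputs and large $k$, we have $2^{-k^2}\le\eta_k\le2^{2k^2}$. Hence
$$\mathbb E_\mu\eta_k^{-s}\le\sum_{l=-2k^2}^{k^2}2^{s(l+1)}\mu\{\eta_k\le2^{-l}\}.$$
Each $x$ therefore has a level $l=l(x)$ with
$$\mu\{\eta_k(x,u)\le2^{-l}\}\ge q_l:=2^{-kh'-s(l+1)}/(4k^2).$$

Take a net in the ball $|x|\le\delta$ with mesh $L^{-k}2^{-k^2}\delta$ and at most $(3L^k2^{k^2})^n<e^{k^3}$ points. For each level with $q_l\le1$, draw a list of $\lceil k^3/q_l\rceil$ independent inputs from $\mu$. For a net point $x'$, the probability that list $l(x')$ contains no input with $\eta_k(x',u)\le2^{-l(x')}$ is at most $e^{-k^3}$. Some choice of lists therefore serves every net point.

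By the Lipschitz bound, each $x$ in the ball then has a level $l$ and an input in list $l$ with
$$|\varphi_k(x,u)|\le(2^{-l}+2^{-k^2})\delta\le2^{-(l-1)}\delta.$$
Label this input with $\ell=l-1$. Encode $l$ by a fixed-length header, followed by the position in the list. The length is at most $kh'+s\ell+2s+O(\log k)$, which is at most $kh+s\ell$ for large $k$. ∎

### B. Proof of Theorem IV.1: Converse

Suppose that (2) holds. Fix $\theta\in(0,\infty]$ with $\Lambda=\Lambda(\theta)<\infty$. Take $v$ from Lemma VII.1(b), and start the network at a state with $v(z_0)=1$. Fix $\delta$ and its design. The symbol $\mathbb E$ refers to the true closed loop from an arbitrary $x_0$ with $|x_0|\le\delta$.

Define a second experiment $\mathbb Q$ that contains no plant. The controller receives its seed and independent, uniformly random words of the proper lengths. The network state moves according to the kernel
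$$P(z'\mid z,a)\,v(z')/(Pv)(z,a).$$
By (11), this kernel is well defined on $\{v>0\}$, and it never leaves that set. The inputs produced under $\mathbb Q$ form a random open-loop sequence whose law does not depend on $x_0$.

Let
$$D_k=\prod_{j<k}\frac{v(z_{j+1})}{(Pv)(z_j,a_j)},$$
with $D_k=0$ if $v(z_j)=0$ for some $j\le k$. Then $\mathbb ED_k=1$. Given the seed and the network path, the true transmitter sends one particular word sequence, and $\mathbb Q$ guesses each word $w_j$ with probability $2^{-r(z_j)}$. Hence every nonnegative function $Y$ of $(\omega,z_0,\dots,z_k,w_0,\dots,w_{k-1})$ satisfies
$$\mathbb E_{\mathbb Q}Y\ge\mathbb E[2^{-S_k}D_kY]. \tag{13}$$

*Case $\theta<\infty$.* Let $\hat u=(u_0,\dots,u_{k-1})$ if this input is $\delta$-admissible, and let $\hat u=0$ otherwise. Put $\eta=\eta_k(x_0,\hat u)$. By (2) and Markov's inequality, the second alternative has true probability at most $C2^{-pk^2}$, and then $\eta\le L^k$. Consequently,
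$$\mathbb E\eta^p\le M'2^{-\varepsilon k}, \tag{14}$$
where $M'$ does not depend on $k$, $\delta$ or the initial states.

Telescoping (11) gives $D_k\le2^{k\Lambda-\theta S_k}$, that is, $2^{-S_k}\ge(2^{-k\Lambda}D_k)^{1/\theta}$. Hölder's inequality gives
$$1=\mathbb ED_k\le\big(\mathbb E[D_k^{1+1/\theta}\eta^{-p/\theta}]\big)^{\theta/(1+\theta)}\big(\mathbb E\eta^p\big)^{1/(1+\theta)}.$$
Combining these facts with (13) and (14),
$$\mathbb E_{\mathbb Q}\,\eta^{-p/\theta}\ge2^{-k\Lambda/\theta}\,\mathbb E[D_k^{1+1/\theta}\eta^{-p/\theta}]\ge\big(M'2^{k(\Lambda-\varepsilon)}\big)^{-1/\theta}.$$
The $\mathbb Q$-law of $\hat u$ is a permitted choice of $\mu$ in (5). Hence $\theta H(p/\theta)\le\Lambda(\theta)-\varepsilon$.

*Case $\theta=\infty$.* Now (11) forces $r=0$ on $\{v>0\}$ and gives $D_k\le2^{k\Lambda}$. All words are empty under $\mathbb Q$, so through step $k$ it has density $D_k$ with respect to the true law. Therefore
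$$\mathbb E_{\mathbb Q}(|\varphi_k(x_0,u)|+|u_k|)^p=\mathbb E[D_k(|x_k|+|u_k|)^p]\le M2^{k(\Lambda-\varepsilon)}\delta^p.$$
Thus $G(p)\le\Lambda(\infty)-\varepsilon$. This inequality is trivial when $\Lambda(\infty)=\infty$. We conclude that $\varepsilon\le\Delta_p$. ∎

### C. Proof of Theorem IV.1: Achievability

Let $0<\varepsilon<\varepsilon'<\Delta_p$. If $G(p)<-\varepsilon$, an open-loop sequence already gives (2). Otherwise, choose $g>G(p)$ and $\kappa_1$ with
$$0<\gamma:=g+\varepsilon<\kappa_1<\Lambda(\infty).$$

**Step 1: Rounds and moves.** The design operates in rounds. When a round begins at time $t$, both ends know the inputs $u_0,\dots,u_{T-1}$ for some $T\ge t$. They also know a range $\xi\in\delta2^{\mathbb Z}$ with $|x_T|\le\xi$. The transmitter can compute $x_T$. The *buffer level* is $b=T-t$. Initially $t=T=0$ and $\xi=\delta$.

Each round executes a *move*. A move lasts $\Delta t\ge1$ steps, plans $\Delta T\ge0$ further inputs, and produces a new range $\xi'$. Put $\Delta b=\Delta T-\Delta t$. Each round uses a fresh part of the seed, and $\mathbb E'$ denotes expectation given the history at the start of the round. Every move below has a constant $B$, independent of that history and of $\delta$, such that
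$$|\Delta b|\le B,\qquad \mathbb E'\sum_{j=0}^{\Delta T-1}2^{\varepsilon j}(|x_{T+j}|+|u_{T+j}|)^p\le B\xi^p. \tag{15}$$
A move is *valid at price $\kappa$* if, for every history,
$$\mathbb E'\big[(\xi'/\xi)^p\,2^{\varepsilon\Delta T-\kappa\Delta b}\big]\le1/3. \tag{16}$$
We construct finitely many moves such that every real price has a valid one.

**Step 2: Coding moves.** Fix $\kappa\in[0,\kappa_1]$. By continuity of $\Lambda$, there is $\theta\in(0,\infty)$ with
$$\kappa<\Lambda(\theta)<\kappa+\varepsilon'-\varepsilon.$$
Put $s=p/\theta$ and $h=(\kappa-\varepsilon)/\theta$. Then $\theta H(s)\le\Lambda(\theta)-\varepsilon'<\theta h$, so Lemma VII.2 applies.

The transmitter takes a codeword for $x_T$ at range $\xi$. It then takes a codeword for the resulting state $x_{T+k}$ at range $2^{-\ell}\xi$, and so on. It sends the concatenation for $m$ steps while the network follows $\pi_\theta$. Suppose that $S$ bits arrive. The controller appends the inputs of all complete codewords to its plan and discards the incomplete remainder. The new range is $\xi'=2^{-\sum\ell}\xi$, where the sum is over the complete codewords.

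These codewords have total length at least $S-\Gamma$. Summing (12) gives $S-\Gamma\le h\Delta T+s\sum\ell$. After multiplication by $\theta$, this becomes
$$p\sum\ell\ge\theta(S-\Gamma)-(\kappa-\varepsilon)\Delta T.$$
Since $\Delta b=\Delta T-m$,
$$(\xi'/\xi)^p\,2^{\varepsilon\Delta T-\kappa\Delta b}\le2^{\theta\Gamma+\kappa m-\theta S}.$$
By Lemma VII.1(a) and $\kappa<\Lambda(\theta)$, the right side has expectation at most $1/4$ for large $m$. Fix such an $m$. At most $m\max r$ codewords arrive, so (15) follows from the bounds in Lemma VII.2.

Because $\Delta b$ is bounded, this move is valid on an open interval around $\kappa$. By compactness, finitely many coding moves cover $[-\kappa_0,\kappa_1]$ for some $\kappa_0>0$.

**Step 3: The idle move.** Wait $m$ steps with arbitrary network actions and plan nothing. Then $\xi'=\xi$, $\Delta T=0$ and $\Delta b=-m$. If $2^{-\kappa_0m}\le1/3$, this move is valid at all $\kappa\le-\kappa_0$.

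**Step 4: The blind move.** Use the seed to draw a sequence $\tilde u$ that satisfies (6) at range $\xi$ with exponent $g$. Let $y_j=\varphi_j(x_T,\tilde u)$ and $y_j^0=\varphi_j(0,\tilde u)$. Both ends know $y_j^0$.

To report a range for $y_j$, the transmitter sends the least integer $l\ge gj/p$ with $|y_j|\le|y_j^0|+2^l\xi$. Since $|y_j-y_j^0|\le L^j\xi$, there are $O(j)$ possible values. Let $\xi_j$ be $|y_j^0|+2^l\xi$, rounded up to $\delta2^{\mathbb Z}$. Minimality gives $2^l\xi\le2\max\{2^{gj/p}\xi,|y_j|\}$, so (6) yields
$$\mathbb E'\xi_j^p\le C2^{gj}\xi^p. \tag{17}$$

Fix a finite $\theta$ with $\Lambda(\theta)>\kappa_1$ and a large integer $m$. The network follows $\pi_\theta$ during successive attempts, numbered $i=m+1,m+2,\dots$. Attempt $i$ lasts $i$ steps. Set $j_m=m^2$ and $j_i=j_{i-1}+i$, so that $j_i\le i^2$.

Before attempt $i$, the plan is extended along $\tilde u$ up to time $T+j_i$. During the attempt, the transmitter sends the report for $y_{j_i}$ as a word of fixed length at most $C\log i$. The move ends with the first attempt in which the whole word arrives. Then $\Delta T=j_i$, $\xi'=\xi_{j_i}$ and $\Delta b=m^2$. The plan never runs out during this move, even when $b=0$.

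Whether an attempt fails depends only on the network, and so is independent of $\tilde u$. By Markov's inequality and Lemma VII.1(a) with $\Lambda'>\kappa_1$, the conditional failure probability of attempt $i$ is at most
$$Ci^{C}2^{-\Lambda'i}\le2^{-\kappa_1i}$$
for large $m$. Attempt $i$ is therefore made with probability at most $2^{-\kappa_1(j_{i-1}-m^2)}$, and the move ends almost surely.

Write $i=m+1+d$, so that $j_{i-1}-m^2\ge dm$. By (17) and independence,
$$
\begin{aligned}
\mathbb E'\big[(\xi'/\xi)^p2^{\varepsilon\Delta T}\big]
&\le C\sum_{i>m}2^{\gamma j_i-\kappa_1(j_{i-1}-m^2)}\\
&\le C\,2^{\gamma(m^2+m+1)}\sum_{d\ge0}2^{-d((\kappa_1-\gamma)m-\gamma)},
\end{aligned}
$$
where $C$ does not depend on $m$. Since $\gamma<\kappa_1$, this is at most $\frac13 2^{\kappa_1m^2}$ for large $m$. The move is then valid at all $\kappa\ge\kappa_1$. By (6), the expectation in (15) is at most
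$$M\xi^p\sum_{i>m}i^2\,2^{\gamma j_i-\kappa_1(j_{i-1}-m^2)},$$
and this series converges for the same reason.

**Step 5: Selecting moves from the buffer.** Let $B$ serve in (15) for all the finitely many moves. Choose $K$ larger than the durations of the coding and idle moves, and such that $2^{B^2/(2K)}\le3/2$. Set
$$\Phi(b)=(\kappa_1+1)b-\frac{b^2}{2K},\qquad \kappa(b)=\Phi'(b)=\kappa_1+1-\frac bK.$$
Use the blind move if $\kappa(b)>\kappa_1$ and the idle move if $\kappa(b)<-\kappa_0$. Otherwise, use a coding move that is valid at $\kappa(b)$.

Coding and idle moves occur only when $b\ge K$, so an input is always available. Only idle moves occur when $b>K(\kappa_1+1+\kappa_0)$. Hence $0\le b\le K(\kappa_1+1+\kappa_0)+B$ at the start of every round.

Let $\Psi=\xi^p2^{\varepsilon T-\Phi(b)}$. We have
$$\Phi(b+\Delta b)-\Phi(b)=\kappa(b)\Delta b-\frac{(\Delta b)^2}{2K},$$
so (16) gives $\mathbb E'\Psi'\le\Psi/2$. At the start of round $i=0,1,\dots$, therefore, $\mathbb E\Psi_i\le2^{-i}\delta^p$. Since $T\ge t\to\infty$, each time step is planned in exactly one round. By (15) and the boundedness of $b$,
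$$\sum_{k\ge0}2^{\varepsilon k}\,\mathbb E(|x_k|+|u_k|)^p\le C\sum_{i\ge0}\mathbb E\Psi_i\le2C\delta^p. \tag{18}$$
This proves (2). ∎

### D. Proof of Theorem IV.4

Let $A=A_0$ with $\delta\to0$, or let $A=A_\infty$ with $\delta\to\infty$. In either case, the linearization error is $o(\delta)$ uniformly on $|x|+|u|\le C\delta$. By induction, for each fixed $k$,
$$\varphi_k(\delta x,u)=\varphi_k(0,u)+\delta A^kx+o(\delta), \tag{19}$$
uniformly over $|x|\le1$ and $\delta$-admissible $u$. Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $A^k$. Yamamoto's theorem [23] states that $\sigma_i^{1/k}\to|\lambda_i|$.

**Lower bound on $H$.** Let $d$ be the number of eigenvalues of $A$ with modulus greater than $1$, and let $0<s\le d$. For any $y$ and any $i\in\{0,\dots,d\}$, the fraction of the unit ball on which $|A^kx-y|\le t$ is at most $Ct^i/(\sigma_1\cdots\sigma_i)$. Geometric interpolation bounds this fraction by $Ct^s/\Sigma_s$, where $\log\Sigma_s$ interpolates $\log(\sigma_1\cdots\sigma_i)$ linearly.

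In (5), replace the infimum over $x$ by the average over the ball, and pass to the limit in (19). Summing over the $O(k^2)$ dyadic levels of $\eta_k$ gives $N_k(s)\le Ck^2/\Sigma_s$. Hence
$$H(s)\ge H_A(s)\qquad(0<s\le d). \tag{20}$$
If $\Delta_p>0$, then $H_A(s)<\mathcal C(p/s)$ on $[1,d]$. Beyond $d$, the left side is constant and the right side is nondecreasing. If $d=0$, use $\mathcal C(p)>0$. This proves that (9) is necessary.

**Upper bounds on $H$ and $G$.** Fix $s>0$ and $\tau>0$. For each of the two matrices, put $\alpha=h_{\lceil s\rceil}\ge0$, so that $\sum_i\max\{0,h_i-\alpha\}=H_A(s)-s\alpha$. For large $k$, the image of the unit ball under $A^k$ contains a $2^{k\alpha}$-net of size at most
$$C\prod_i\max\{1,\sigma_i2^{-k\alpha}\}\le2^{k(H_A(s)-s\alpha+\tau)}.$$
At range $\xi$, assign to each net point $A^kx'$, with $|x'|\le1$, the first $k$ inputs that Assumption IV.3 provides for $\xi x'$. By (19), each state of norm at most $\xi$ is taken by one of these inputs to a state of norm at most
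$$(C_0+2^{k\alpha}+o(1))\,\xi\le2^{k(\alpha+\tau)}\xi.$$
For a fixed large $k$ and suitable $0<\delta_0<\delta_1$, this holds for $\xi\le\delta_0$ with $A=A_0$, and for $\xi\ge\delta_1$ with $A=A_\infty$.

Start from $\xi=\delta$. In each block, choose one of these inputs uniformly at random, and then multiply $\xi$ by $2^{k(\alpha+\tau)}$. If $\xi\in(\delta_0,\delta_1)$ at the start of a block, first replace it by $\delta_1$. The ranges are deterministic and increasing, so this replacement happens at most once.

For a large number $m$ of blocks, the whole input is $\delta$-admissible. Keeping only the event that every random choice is correct gives
$$N_{mk}(s)\ge(\delta_0/\delta_1)^s\,2^{-mk(\overline H(s)+(1+s)\tau)}.$$
Thus $H\le\overline H$. Together with (20), this proves the last assertion of the theorem. The same range argument, with the zero input and $\alpha=h_1$, gives $G(p)\le p\overline H(1)$.

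Finally, fix $k$ with $C_0\beta^k\le1/4$, and take an $(L^{-k}/4)$-net in the unit ball. At every range, the nominal input of a uniformly chosen scaled net point halves the range with a fixed positive probability. Iterating gives $H(s)\le c_1-c_2s$ for some $c_1,c_2>0$.

**Sufficiency.** Assume (9). By monotonicity, it also holds for $s>n$.

- For $\theta\ge p$, we have $\theta H(p/\theta)\le p\overline H(1)$. These terms of (8), and the outage term, are at least $\Lambda(p)-p\overline H(1)>0$.
- For small $\theta$, we have $\Lambda(\theta)-\theta H(p/\theta)\ge pc_2-\theta c_1\ge pc_2/2$.
- On the remaining compact interval, $\Lambda(\theta)-\theta\overline H(p/\theta)$ is continuous and positive.

Hence $\Delta_p>0$. ∎

### E. Proof of Theorem IV.6

Call $X$ an *occupation measure* if it satisfies the constraints of (10) other than the rate constraint. Let $\bar r$ be the largest mean rate of an occupation measure. Uniformly random actions give a strictly positive occupation measure, so $\bar r>0$.

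Jensen's inequality, applied to a stationary version of each chain in (4), gives $\Lambda(\theta)\le\theta\bar r$. Fix $\varepsilon\in(0,\Delta_p)$. By (7) and (8),
$$H(s)\le\min\{s\log L,\ \bar r-s\varepsilon/p\}. \tag{21}$$
Hence $R^\star<\bar r$, and (10) is feasible.

**Lower bound.** Take a family of designs that satisfies (2). Use (13) with $v\equiv1$, so that $D_k=1$. Jensen's inequality and (14) give
$$\mathbb E_{\mathbb Q}\,\eta^{-s}\ge\mathbb E[2^{-S_k}\eta^{-s}]\ge2^{-\mathbb ES_k}(M')^{-s/p}.$$
Let $\bar S_k$ be the supremum of $\mathbb ES_k$ over all initial data. Then $N_k(s)\ge2^{-\bar S_k}(M')^{-s/p}$ for every $s$, so $\liminf_k\bar S_k/k\ge R^\star$.

For each $k$, choose initial data with $\mathbb ES_k\ge\bar S_k-1$. The expected state-action frequencies over the first $k$ steps satisfy the balance equations up to $1/k$. Any limit point is feasible for (10) and has cost at most $J$.

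**Upper bound.** Mix an optimizer of (10) with small amounts of a measure of mean rate $\bar r$ and of a strictly positive measure. This gives a strictly positive occupation measure $X$ with mean rate above $R^\star$ and cost arbitrarily close to the optimum.

Choosing $a$ with probability proportional to $X(z,a)$ produces an irreducible chain with stationary state-action law $X$. Regard this chain as a network with a single action, and let $\Lambda_X$ be its exponent. Differentiating the simple Perron root shows that $\Lambda_X'(0)$ is the mean rate. Hence there are $r'>R^\star$ and $\theta_1>0$ with $\Lambda_X(\theta)\ge\theta r'$ for $\theta\le\theta_1$.

Choose $q>0$ with $q\log L<\theta_1r'$, and consider (8) for this network and the moment order $q$. By (7), the terms with $\theta\ge\theta_1$ and the outage term are at least $\theta_1r'-q\log L>0$. For $\theta\le\theta_1$, inequality (21) gives
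$$\Lambda_X(\theta)-\theta H(q/\theta)\ge\max\{\theta(r'-R^\star),\ q\varepsilon/p-\theta\bar r\},$$
which is bounded below by a positive constant. The construction of Section VII-C therefore applies with moment order $q$ and a small exponent $q\alpha>0$. In its blind move, we may take $g=q\log L$ and $\tilde u=0$. Call the result the *cheap design*.

In the cheap design, both ends know a bound $\zeta_k\ge|x_k|+|u_k|$ before step $k$. It is a fixed multiple of $\xi$ for steps planned by a coding move, and it is $L^{k-T}\xi$ for steps planned by a blind move. In particular, $\zeta_0=\delta$. These bounds satisfy the estimate (15) with moment order $q$, so the proof of (18) gives
$$\sum_k2^{q\alpha k}\,\mathbb E\zeta_k^q\le C\delta^q.$$
For $W\ge1$, let $\nu\ge1$ be the first $k$ with $\zeta_k>W2^{-\alpha k}\delta$. Markov's inequality gives $\mathbb P(\nu<\infty)\le CW^{-q}$, uniformly over initial data.

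Run the cheap design until time $\nu$. Then discard the remaining plan and start a design from Theorem IV.1 for the full network, with moment order $p$ and exponent $\varepsilon$. Use the initial range $LW2^{-\alpha(\nu-1)}\delta$, which is valid because $|x_\nu|\le L\zeta_{\nu-1}$. Splitting according to the value of $\nu$ gives
$$\mathbb E(|x_k|+|u_k|)^p\le CW^p\,2^{-k\min\{p\alpha,\varepsilon\}}\delta^p.$$
The combined design therefore satisfies (2). Outside an event of probability at most $CW^{-q}$, its network process agrees forever with that of the stationary policy. Hence
$$J\le\sum_{z,a}c(z,a)X(z,a)+2CW^{-q}\max|c|.$$
Let $W\to\infty$, and then let $X$ approach the optimizer. ∎
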